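# Beyond the Monte Carlo Rate for Random Feature Models with RKHS Weight Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random feature models $f(x)=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]$ whose weight function lies in a reproducing kernel Hilbert space (RKHS). Dubé, Marchand and LeBlanc gave the rate $\mathcal O(m^{-1/2}+T^{-1/2})$ for the empirical risk minimizer built from $m$ examples and $T$ random features. We prove that the same estimator has the rate $\mathcal O(m^{-1/2}+T^{-1})$ under their second moment assumption, and $\mathcal O(m^{-1/2}+T^{-3/2})$ when the fourth moment is finite. Hence $T\asymp m^{1/3}$ features preserve the statistical rate. The result holds for every Lipschitz loss and plain i.i.d. sampling, with no spectral assumption and no logarithmic factor in $T$ or $m$. A second estimator competes with a whole RKHS ball at the rate $\mathcal O(m^{-1/2}+T^{-3/4})$. Matching lower bounds determine the exponent for every moment between two and four. They also show that $3/2$ and $3/4$ cannot be improved, even for bounded models whose features are chosen with knowledge of the target.

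## 1 Introduction

Kernel methods learn rich predictors with the tools of linear prediction, but they are expensive on large samples. Random features reduce this cost by restricting the search to $T$ randomly drawn functions. The central question is how large $T$ must be. For Lipschitz losses, the classical guarantee of Rahimi & Recht (2009) asks for about as many features as examples.

Dubé, Marchand and LeBlanc, hereafter **DML**, study the model

$$\Lambda\alpha(x):=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)],\tag{1}$$

where the **weight function** $\alpha$ belongs to an RKHS of kernel $\mathcal K$. Their algorithms draw $w_1,\dots,w_T$ from $p$ and fit $\alpha=\sum_t a_t\mathcal K(w_t,\cdot)$. Their main guarantee, Theorem 6.8, has the classical $T^{-1/2}$ approximation term. They leave open whether the model has a clear advantage over ordinary random features.

In this paper we determine the worst-case order of that term. Our contributions are the following:

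- We replace $T^{-1/2}$ by $T^{-(2-2/q)}$ when the features have a moment of order $q\in[2,4]$. The estimator and its norm constraint are those of DML.
- We obtain $T^{-(1-1/q)}$ against an entire RKHS ball, using an $L^2(p)$-type constraint of the kind DML proposed for future work.
- We prove that both rates are optimal in $T$ and in the confidence level. At $q=4$, neither boundedness nor a better choice of features improves the exponents.
- We show that $T^{-3/2}$ is also a lower bound for the instantiation RWSign of DML in high dimension.

Sections 2 and 3 fix the notation and review earlier work. Sections 4 and 5 define the model and the estimators. Section 6 states the guarantees and lower bounds, and Section 7 discusses their limits. The proofs are in Appendix A.

## 2 Basic notions

A **sample** $\mathcal S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Given a **loss** $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$, the **true risk** and the **empirical risk** of $f$ are

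$$\mathcal L_{\mathcal D}(f):=\mathbb E_{(x,y)\sim\mathcal D}[\ell(f(x),y)],\qquad \mathcal L_{\mathcal S}(f):=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i).$$

Let $\mathcal H$ be a separable RKHS on $\mathcal W$ with kernel $\mathcal K$, so that $\alpha(w)=\langle\alpha,\mathcal K(w,\cdot)\rangle$. Norms and scalar products of elements of $\mathcal H$ carry no subscript. We write $h\otimes h$ for the operator $\alpha\mapsto\langle\alpha,h\rangle h$, and $G\preceq G'$ when $G'-G$ is positive semidefinite. All maps are assumed measurable.

## 3 Related work

### 3.1 Random features

**Random kitchen sinks** (Rahimi & Recht, 2009) are predictors of the form $\sum_t a_t\phi(w_t,\cdot)$. With plain sampling and a Lipschitz loss, the general guarantees need at least order $m$ features for an excess risk of order $m^{-1/2}$; see also Li et al. (2021). For the square loss and a well-specified model, order $\sqrt m\log m$ features suffice (Rudi & Rosasco, 2017), and Lanthaler & Nelsen (2023) remove the logarithm. Bach (2017) obtains faster approximation from eigenvalue decay, by sampling features from a distribution adapted to the data.

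### 3.2 Random subspaces of an RKHS

The span of the $\mathcal K(w_t,\cdot)$ is a Nyström subspace, and (1) is a kernel quadrature problem (Bach, 2017; Chatalic et al., 2023). Della Vecchia et al. (2020) analyze Nyström estimators with convex Lipschitz losses. Their savings rely on leverage score sampling and eigenvalue decay.

Without such assumptions, the mean of a square-integrable random vector is approximated from $T$ copies with expected squared error $\mathcal O(1/T)$; see Griebel & Oswald (2018) for an incremental version. For an orthogonal projection $P$, the identity $\langle\alpha-P\alpha,h\rangle=\langle\alpha-P\alpha,h-Ph\rangle$ squares such errors. This is the mechanism of superconvergence (Schaback, 1999; Karvonen et al., 2025), and it readily gives our rate for $q=2$ in expectation. We show in Section 6.3 that orthogonal projection cannot give more.

### 3.3 Pivoted Cholesky factorizations

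Our proof follows the residual of a Cholesky factorization one pivot at a time, as do Chen et al. (2022) and Epperly & Moreno (2023). Those authors choose the pivots adaptively, whereas ours are i.i.d. The first step of our Lemma A.4 is a regularized form of an inequality of Steinerberger (2024, Lemma 2). Deriving tail bounds from a drift condition is a standard technique (Karp, 1994). The new ingredient is a weighted trace that controls its own expected decrease through representation (1).

## 4 RKHS weightings of functions

### 4.1 Model definition

Following DML, we call $(\mathcal W,\phi,\mathcal K,p)$ an **instantiation** and $\Lambda\alpha$ an **RKHS weighting**. Define

$$k_w:=\frac{\mathcal K(w,\cdot)}{\sqrt{\mathcal K(w,w)}},\qquad \varphi(w,x):=\sqrt{\mathcal K(w,w)}\,\phi(w,x),\qquad \kappa_q:=\sup_{x\in\mathcal X}\|\varphi(\cdot,x)\|_{L^q(p)},$$

with $k_w:=0$ if $\mathcal K(w,w)=0$. The constant $\kappa:=\kappa_2$ is the one used by DML. When it is finite,

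$$\Lambda\alpha(x)=\langle\alpha,\psi(x)\rangle,\qquad \psi(x):=\mathbb E_{w\sim p}[\varphi(w,x)k_w].\tag{2}$$

Moreover, $\theta:=\sup_x\|\psi(x)\|$ satisfies $\theta\le\kappa\le\kappa_q$ for $q\ge2$.

For $B_1,B_{\mathcal H}>0$, we consider two classes of weight functions:

$$\mathcal A:=\Big\{\sum_{j=1}^Ja_j\psi(z_j)\ \Big|\ J\ge1,\ z_j\in\mathcal X,\ \sum_j|a_j|\le B_1\Big\},\qquad \mathcal H_B:=\{\alpha\in\mathcal H\mid\|\alpha\|\le B_{\mathcal H}\}.$$

Let $\alpha_{\mathcal S}$ minimize $\mathcal L_{\mathcal S}(\Lambda\alpha)$ over the elements of $\mathcal A$ whose $z_j$ are inputs of $\mathcal S$. This is the comparator in Theorem 6.8 of DML.

### 4.2 Assumptions

**Assumption 1 (A1).** We have $q\in[2,4]$ and $0<\kappa_q<\infty$.

**Assumption 2 (A2).** The map $\ell(\cdot,y)$ is $\rho$-Lipschitz for each $y$, and $\mathcal L_{\mathcal D}(0)<\infty$.

The loss need not be convex. DML already assume that $\kappa_2$ is finite.

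### 4.3 Examples of instantiations

Table 1 gives $\kappa_4$ for the five instantiations of DML. They are recalled in Appendix B, along with the calculations.

| Instantiation | $\kappa_4^4$ |
|---|---|
| RWSign, RWStumps | $1$ |
| RWRelu | $\frac32\sigma^4\sup_x\lVert x\rVert_2^4$ |
| RWExpSign | $(1-2\sigma^2/\gamma^2)^{-n/2}$ |
| RWExpRelu | $\frac32\sigma^4\sup_x\lVert x\rVert_2^4\,(1-2\sigma^2/\gamma^2)^{-n/2-2}$ |

Table 1: Fourth moments. The last two rows require $\gamma^2>2\sigma^2$.

## 5 Learning the model

Draw $\mathcal U=(w_1,\dots,w_T)\sim p^T$ independently of $\mathcal S$, and let $\mathcal H_{\mathcal U}$ be the span of the $\mathcal K(w_t,\cdot)$. Fix $\delta\in(0,1/2]$ and write

$$\nu:=\frac{3+\log(2/\delta)}T,\qquad \Gamma:=\frac2{\sqrt m}\Big(1+\sqrt{\tfrac12\log(2/\delta)}\Big).$$

The first estimator is that of DML:

$$\bar\alpha\in\operatorname*{argmin}_{\beta\in\mathcal H_{\mathcal U},\ \|\beta\|\le B'}\mathcal L_{\mathcal S}(\Lambda\beta),\qquad B':=\theta B_1+\frac{\kappa B_1}{\sqrt T}\Big(1+2\sqrt{2\log(1/\delta)}\Big).\tag{3}$$

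The second uses the seminorm $|\beta|_p:=(\mathbb E_{w\sim p}\langle\beta,k_w\rangle^2)^{1/2}$, which is the $L^2(p)$-norm when $\mathcal K(w,w)\equiv1$:

$$\hat\alpha\in\operatorname*{argmin}_{\beta\in\mathcal H_{\mathcal U},\ |\beta|_p\le B_2}\mathcal L_{\mathcal S}(\Lambda\beta),\qquad B_2:=B_{\mathcal H}\big(1+\sqrt2\,\nu^{1/4}\big).\tag{4}$$

We have $|\beta|_p\le\|\beta\|$ and $|\Lambda\beta(x)|\le\kappa|\beta|_p$. Both minima therefore range over compact finite-dimensional sets of predictors, and are attained. Both constraints are quadratic in the $T$ coefficients (see Appendix B), so the problems are convex whenever the loss is.

## 6 Theoretical guarantees

We first bound the approximation error and then derive the risk bounds. Lower bounds and a comparison with earlier work follow.

### 6.1 Approximation with random features

**Theorem 6.1.** *Assume A1, and let $\mu_0$ be a probability measure on $\mathcal X$.*

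*(i) Fix $\alpha\in\mathcal A$. With probability at least $1-\delta/2$ over $\mathcal U$, some $\beta\in\mathcal H_{\mathcal U}$ satisfies*

$$\|\Lambda\alpha-\Lambda\beta\|_{L^2(\mu_0)}\le10B_1\kappa_q^2\,\nu^{2-2/q},\qquad\|\alpha-\beta\|\le B_1\kappa\sqrt{5\nu/2}.$$

*(ii) With probability at least $1-\delta/2$ over $\mathcal U$, for every $\alpha\in\mathcal H$ some $\beta\in\mathcal H_{\mathcal U}$ satisfies*

$$\|\Lambda\alpha-\Lambda\beta\|_{L^2(\mu_0)}\le2\kappa_q\,\nu^{1-1/q}\|\alpha\|,\qquad|\alpha-\beta|_p\le\sqrt2\,\nu^{1/4}\|\alpha\|.$$

The proof is in Appendix A.3. In part (i), the weight function is only approximated at the Monte Carlo rate. The gain comes from placing its error in directions that have little effect on the predictions.

### 6.2 Near-optimality of the empirical risk minimizer

The next theorem is our main result. Put $\xi_{\mathcal S}:=\mathcal L_{\mathcal D}(0)-\mathcal L_{\mathcal S}(0)$.

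**Theorem 6.2.** *Assume A1 and A2. Each of the following holds with probability at least $1-\delta$ over $\mathcal S$ and $\mathcal U$:*

$$\mathcal L_{\mathcal D}(\Lambda\bar\alpha)\le\mathcal L_{\mathcal S}(\Lambda\alpha_{\mathcal S})+\xi_{\mathcal S}+10\rho B_1\kappa_q^2\,\nu^{2-2/q}+\rho\theta B'\Gamma,\tag{5}$$

$$\mathcal L_{\mathcal D}(\Lambda\bar\alpha)\le\inf_{\alpha\in\mathcal A}\mathcal L_{\mathcal D}(\Lambda\alpha)+10\rho B_1\kappa_q^2\,\nu^{2-2/q}+2\rho\theta B'\Gamma.\tag{6}$$

*In particular, the excess risk is $\mathcal O(m^{-1/2}+T^{-1})$ if $\kappa<\infty$, and $\mathcal O(m^{-1/2}+T^{-3/2})$ if $\kappa_4<\infty$.*

The proof is in Appendix A.4.

Inequality (5) has the form of Theorem 6.8 of DML. Its term $\rho\theta B'\Gamma$ is no larger than their statistical term, and their approximation term is

$$\frac{\rho\theta\kappa B_1}{\sqrt T}\Big(1+2\sqrt{2\log(2/\delta)}\Big).$$

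The term $\xi_{\mathcal S}$ has mean zero. It vanishes when $\ell(0,y)$ does not depend on $y$, as for the hinge and logistic losses. DML omit it, but letting $B_1\to0$ shows that some such term is needed for general Lipschitz losses. It cancels in (6).

The class $\mathcal A$ lies in the RKHS ball of radius $\theta B_1$. The second estimator competes with a whole ball.

**Theorem 6.3.** *Assume A1 and A2. With probability at least $1-\delta$,*

$$\mathcal L_{\mathcal D}(\Lambda\hat\alpha)\le\inf_{\alpha\in\mathcal H_B}\mathcal L_{\mathcal D}(\Lambda\alpha)+2\rho B_{\mathcal H}\kappa_q\,\nu^{1-1/q}+2\rho\kappa B_2\Gamma.$$

*In particular, the excess risk is $\mathcal O(m^{-1/2}+T^{-3/4})$ if $\kappa_4<\infty$.*

The proof is in Appendix A.5. The statistical term now involves $\kappa$ rather than the smaller constant $\theta$.

### 6.3 Lower bounds

In this section $\ell(z,y)=|z-y|$ and $B_1=B_{\mathcal H}=1$; other values follow by scaling. We say that $\mathcal D$ has **target** $\alpha^*$ if $y=\Lambda\alpha^*(x)$ almost surely. The best risk is then zero.

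The first result shows that the dependence on $T$ and $\delta$ is optimal for every $q$.

**Theorem 6.4.** *Let $q\in[2,4]$, $\log(1/\delta)\le T$ and $b:=\log(1/\delta)/(2T)$. There are an instantiation with $\kappa_q=1$ and two distributions, with targets in $\mathcal A$ and in $\mathcal H_B$, such that, with probability greater than $\delta$, every $f\in\Lambda\mathcal H_{\mathcal U}$ has risk $b^{2-2/q}$ for the first and $b^{1-1/q}$ for the second.*

Since $\nu/13\le b\le\nu$, this matches Theorems 6.2 and 6.3 up to absolute constants. The next result explains why the exponents stop improving at $q=4$.

**Theorem 6.5.** *For every $T$, each statement below holds for some instantiation with $|\phi|\le1$ and $\mathcal K(w,w)\le1$, and some $\mathcal D$, simultaneously for all $\mathcal U\in\mathcal W^T$.*

*(i) The target is in $\mathcal A$, and every $f\in\Lambda\mathcal H_{\mathcal U}$ has $\mathcal L_{\mathcal D}(f)\ge T^{-3/2}/91$.*

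*(ii) The target is in $\mathcal H_B$, and every $f\in\Lambda\mathcal H_{\mathcal U}$ has $\mathcal L_{\mathcal D}(f)\ge T^{-3/4}/23$.*

*(iii) The target is in $\mathcal A$, and every $f=\sum_ta_t\phi(w_t,\cdot)$ has $\mathcal L_{\mathcal D}(f)\ge T^{-1/2}/14$.*

Thus leverage scores, greedy selection and trained features cannot improve the worst-case order achieved by i.i.d. sampling. Part (iii) shows that random kitchen sinks need order $\varepsilon^{-2}$ features to reach accuracy $\varepsilon$ on this class, while RKHS weightings need order $\varepsilon^{-2/3}$.

The exponent $3/2$ also appears in a model used in practice. DML recommend taking $\gamma^2$ of order $n\sigma^2$ for RWSign.

**Theorem 6.6.** *Consider RWSign on the unit sphere of $\mathbb R^n$, with $n=2T$ and $\gamma^2=n\sigma^2$. There is a distribution with target in $\mathcal A$ such that, with probability at least $1/2$, every $f\in\Lambda\mathcal H_{\mathcal U}$ has $\mathcal L_{\mathcal D}(f)\ge T^{-3/2}/65$.*

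The three theorems are proved in Appendix A.6. Every target in $\mathcal A$ used there is $\psi(z)$ for an input $z$ of probability at least $1/2$. Hence $\mathcal L_{\mathcal S}(\Lambda\alpha_{\mathcal S})=0$ with probability at least $1-2^{-m}$, and letting $m\to\infty$ shows that the approximation term of (5) is optimal too.

Finally, the approximating weight function must be allowed a larger norm than the target. Take one input, $\phi\equiv1$, $\mathcal K(u,w)=\mathbb 1[u=w]$, and $p$ uniform on $4T$ points. Then $\theta^2=1/(4T)$, and the projection of $\psi$ on $\mathcal H_{\mathcal U}$ has norm at most $\theta/2$. If $\alpha$ is a multiple of $\psi$ and $\beta\in\mathcal H_{\mathcal U}$ has $\|\beta\|\le\|\alpha\|$, it follows that

$$|\Lambda\alpha-\Lambda\beta|\ge\theta\|\alpha\|/2.$$

This equals $1/(8T)$ for $\alpha=\psi$, and $1/(4\sqrt T)$ for $\|\alpha\|=1$. In particular, the orthogonal projection of $\alpha$ attains neither $T^{-3/2}$ nor $T^{-3/4}$.

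### 6.4 Comparison to other work

Table 2 collects guarantees for plain sampling without spectral assumptions. Its first two rows concern random kitchen sinks and their own comparator classes, so they serve only as context.

| Result | Loss | Comparator | Features for error $\mathcal O(m^{-1/2})$ |
|---|---|---|---|
| Rahimi & Recht (2009) | Lipschitz | bounded weights | $m$ |
| Lanthaler & Nelsen (2023) | square | well-specified target | $m^{1/2}$ |
| DML, Theorem 6.8 | Lipschitz | $\alpha_{\mathcal S}$ | $m$ |
| Theorem 6.2, $\kappa<\infty$ | Lipschitz | $\alpha_{\mathcal S}$ or $\mathcal A$ | $m^{1/2}$ (optimal) |
| Theorem 6.2, $\kappa_4<\infty$ | Lipschitz | $\alpha_{\mathcal S}$ or $\mathcal A$ | $m^{1/3}$ (optimal) |
| DML, Theorem 6.7 | convex, differentiable, Lipschitz | $\mathcal H_B$ | $m\log m$ |
| Theorem 6.3, $\kappa_4<\infty$ | Lipschitz | $\mathcal H_B$ | $m^{2/3}$ (optimal) |

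Table 2: Order of the number of features. Optimality is in the worst case over instantiations.

## 7 Future and limitations

**Fixed instantiations.** Our hard instances depend on $T$. They do not exclude faster rates for a fixed smooth kernel in a fixed dimension.

**Algorithms.** The results concern exact empirical risk minimizers and assume that $\Lambda\mathcal K(w,\cdot)$ can be evaluated. They do not improve the guarantee for the stochastic functional gradient descent of DML.

**Smooth losses.** We use only Lipschitz continuity. Since Theorem 6.1 controls an $L^2$ error, it may yield smaller feature counts for the square loss.

## 8 Conclusion

Under a fourth moment condition, the approximation term of empirical risk minimization with RKHS weightings has worst-case order $T^{-3/2}$. For a whole RKHS ball, the order is $T^{-3/4}$. Independent sampling attains both rates, and no other choice of features improves them in the worst case.

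# A Proofs

## A.1 Concentration inequalities

The first lemma is the usual Rademacher bound, applied to a centered loss.

**Lemma A.1.** *Assume A2. Let $\mathcal F$ be a class of functions $x\mapsto\langle b,\Psi(x)\rangle$, with $b$ in a separable subset of a Hilbert space, $\|b\|\le R$ and $\|\Psi(x)\|\le c$. Put $Z(f):=\mathcal L_{\mathcal D}(f)-\mathcal L_{\mathcal S}(f)-\xi_{\mathcal S}$. Each of the inequalities*

$$\sup_{f\in\mathcal F}Z(f)\le\rho cR\,\Gamma,\qquad\sup_{f,f'\in\mathcal F}\big(Z(f)-Z(f')\big)\le2\rho cR\,\Gamma$$

*holds with probability at least $1-\delta/2$.*

*Proof.* The quantity $Z(f)$ is the generalization gap for the loss $\ell(z,y)-\ell(0,y)$. This loss is $\rho$-Lipschitz, and its absolute value on $\mathcal F$ is at most $\rho cR$. Symmetrization, contraction and the bound for linear classes (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2, 26.9 and 26.10) give $\mathbb E\sup_f(\pm Z(f))\le2\rho cR/\sqrt m$. Replacing one example changes either supremum by at most $2\rho cR/m$. Apply McDiarmid's inequality to $\sup Z$ and to $\sup Z+\sup(-Z)$. $\square$

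**Lemma A.2.** *Let $X_0\ge X_1\ge\dots\ge0$ be adapted to a filtration $(\mathcal G_t)$, with $X_0$ a constant. Suppose that $\mathbb E[X_t-X_{t+1}\mid\mathcal G_t]\ge\nu X_t^{4/3}$ on $\{X_t>1\}$. Then $\mathbb P[X_T>1]\le e^{3-\nu T}$.*

*Proof.* Let $F(x):=x$ on $[0,1]$ and $F(x):=\exp(3-3x^{-1/3})$ for $x\ge1$. Then $F$ is increasing, continuously differentiable and bounded by $e^3$. For $x>1$,

$$F'(x)=x^{-4/3}F(x),\qquad F''(x)=\big(x^{-8/3}-\tfrac43x^{-7/3}\big)F(x)<0.$$

So $F$ is concave, and on $\{X_t>1\}$ we have

$$\mathbb E[F(X_{t+1})\mid\mathcal G_t]\le F(X_t)-\nu X_t^{4/3}F'(X_t)=(1-\nu)F(X_t)\le e^{-\nu}F(X_t).$$

Put $Y_t:=F(X_t)\mathbb 1[X_t>1]$. Since $\{X_{t+1}>1\}\subset\{X_t>1\}$, we get $\mathbb EY_{t+1}\le e^{-\nu}\mathbb EY_t$. Therefore $\mathbb P[X_T>1]\le\mathbb EY_T\le e^{3-\nu T}$. $\square$

## A.2 Useful lemmas

Assume A1 and put $r:=2-2/q\in[1,3/2]$. Let $\mu$ be a measure on $\mathcal X$ of mass at most one, and let $\lambda,\eta\ge0$ satisfy $\lambda\eta=0$. Define

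$$C:=\int\psi(x)\otimes\psi(x)\,\mathrm d\mu(x),\qquad\Sigma:=\mathbb E_{w\sim p}[k_w\otimes k_w],\qquad A:=C+\eta\Sigma,\qquad G_0:=A+\lambda I.$$

The operators $C$, $\Sigma$ and $A$ are positive semidefinite with finite trace. For $e\in\mathcal H$,

$$\langle e,G_0e\rangle=\|\Lambda e\|_{L^2(\mu)}^2+\eta|e|_p^2+\lambda\|e\|^2.\tag{7}$$

For $G\succeq0$, the **Cholesky step** at $w$ is

$$G^w:=G-\frac{Gk_w\otimes Gk_w}{\langle k_w,Gk_w\rangle}.$$

If the denominator vanishes, then $Gk_w=0$ and we set $G^w:=G$. Finally, define

$$G_t:=(G_{t-1})^{w_t},\qquad V_t:=\operatorname{tr}(AG_t).$$

**Lemma A.3.** *We have $0\preceq G^w\preceq G$. For every $\alpha\in\mathcal H$,*

$$\langle\alpha,G_T\alpha\rangle=\min_{\beta\in\mathcal H_{\mathcal U}}\langle\alpha-\beta,G_0(\alpha-\beta)\rangle.$$

*Proof.* Minimizing a quadratic in one variable gives

$$\langle\alpha,G^w\alpha\rangle=\min_{c\in\mathbb R}\langle\alpha-ck_w,G(\alpha-ck_w)\rangle.$$

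This proves the first claim, and the second follows by induction on $T$. $\square$

The next lemma is the core of the argument. It shows that the weighted trace can only be large if one random step is expected to reduce it substantially.

**Lemma A.4.** *Let $0\preceq G\preceq G_0$ and suppose that $V:=\operatorname{tr}(AG)>0$. Put $\Delta(w):=V-\operatorname{tr}(AG^w)$ and $v:=\mathbb E_{w\sim p}[\Delta(w)]/V$. Then*

$$1\le\Big(\frac{\kappa^2\lambda v}V+\frac{\kappa_q^2\,v^r}{\sqrt V}\Big)^{1/2}+\eta\sqrt{\frac vV}.\tag{8}$$

*Proof.* Write $h_w:=Gk_w$ and $g(w):=\langle k_w,Gk_w\rangle$. The definition of $G^w$ and Lemma A.3 give

$$\langle h_w,Ah_w\rangle=g(w)\Delta(w),\qquad0\le\Delta(w)\le V.\tag{9}$$

**Bounding the diagonal.** We claim that

$$g(w)\le\lambda+\sqrt{\Delta(w)}.\tag{10}$$

Fix $w$ with $g(w)>0$ and drop it from the notation. Since $\|k\|\le1$, we have $g=\langle k,h\rangle\le\|h\|$. Hence $s:=\|h\|^2/g$ satisfies $s\ge g$. The Cauchy–Schwarz inequality for the form defined by $G$, followed by $G\preceq A+\lambda I$, gives

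$$\|h\|^4=\langle k,Gh\rangle^2\le g\,\langle h,Gh\rangle\le g\big(g\Delta+\lambda\|h\|^2\big).$$

Dividing by $g^2$ yields $s^2\le\Delta+\lambda s$. Thus $s\le\lambda+\sqrt\Delta$, which proves (10).

**Bounding $\operatorname{tr}(CG)$.** Let $a(w):=\|\varphi(w,\cdot)\|_{L^2(\mu)}$. Fubini's theorem gives $\mathbb E[a^2]\le\kappa^2$. Since $q\ge2$, Minkowski's integral inequality gives

$$\|a^2\|_{L^{q/2}(p)}\le\int\|\varphi(\cdot,x)\|_{L^q(p)}^2\,\mathrm d\mu(x)\le\kappa_q^2.$$

We expand one of the two factors $\psi(x)$ by (2):

$$\begin{aligned}
\operatorname{tr}(CG)&=\int\langle\psi(x),G\psi(x)\rangle\,\mathrm d\mu(x)\\
&=\mathbb E_w\int\varphi(w,x)\langle h_w,\psi(x)\rangle\,\mathrm d\mu(x)&&\text{(Fubini)}\\
&\le\mathbb E_w\big[a(w)\langle h_w,Ch_w\rangle^{1/2}\big]&&\text{(Cauchy–Schwarz)}\\
&\le\mathbb E\big[a\sqrt{g\Delta}\big]&&(C\preceq A\text{ and (9)})\\
&\le\big(\mathbb E[a^2g]\;vV\big)^{1/2}.&&\text{(Cauchy–Schwarz)}
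\end{aligned}$$

Because $\Delta/V\le1$ and $1-2/q\le1/2$, we have $\sqrt{\Delta/V}\le(\Delta/V)^{1-2/q}$, with the convention $0^0=1$. By (10) and Hölder's inequality,

$$\mathbb E[a^2g]\le\kappa^2\lambda+\sqrt V\,\mathbb E\big[a^2(\Delta/V)^{1-2/q}\big]\le\kappa^2\lambda+\kappa_q^2\sqrt V\,v^{1-2/q}.$$

So $\operatorname{tr}(CG)/V$ is at most the first term on the right of (8).

**Bounding $\eta\operatorname{tr}(\Sigma G)$.** By (10), the condition $\eta\lambda=0$ and Jensen's inequality,

$$\eta\operatorname{tr}(\Sigma G)=\eta\,\mathbb E[g]\le\eta\sqrt{vV}.$$

Since $V=\operatorname{tr}(CG)+\eta\operatorname{tr}(\Sigma G)$, dividing by $V$ proves (8). $\square$

**Lemma A.5.** *Suppose that $\epsilon>0$ satisfies*

$$\Big(\frac{\kappa^2\lambda\nu}{\epsilon^2}+\frac{\kappa_q^2\,\nu^r}\epsilon\Big)^{1/2}+\frac{\eta\sqrt\nu}\epsilon\le1.\tag{11}$$

*Then $V_T\le\epsilon^2$ with probability at least $1-\delta/2$.*

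*Proof.* The sequence $X_t:=V_t/\epsilon^2$ is nonnegative and nonincreasing. Condition on $w_1,\dots,w_t$, suppose that $X_t>1$, and apply Lemma A.4 to $G=G_t$. If $v<\nu X_t^{1/3}$, then, using $r\le3/2$,

$$\frac v{V_t}<\frac{\nu X_t^{-2/3}}{\epsilon^2}\le\frac\nu{\epsilon^2},\qquad\frac{v^r}{\sqrt{V_t}}<\frac{\nu^rX_t^{r/3-1/2}}\epsilon\le\frac{\nu^r}\epsilon.$$

As $\kappa_q>0$, the right side of (8) would be strictly smaller than the left side of (11), which is impossible. Hence

$$\mathbb E[X_t-X_{t+1}\mid w_1,\dots,w_t]=vX_t\ge\nu X_t^{4/3}.$$

Lemma A.2 applies, and $e^{3-\nu T}=\delta/2$. $\square$

## A.3 Proof of Theorem 6.1

**Part (i).** By homogeneity, take $B_1=1$. Write $\alpha=\sum_ja_j\psi(z_j)$ with $\sum_j|a_j|\le1$. Let $\mu_1$ put mass $|a_j|$ at $z_j$, and choose

$$\mu:=\frac{\mu_0+\mu_1}2,\qquad\eta:=0,\qquad\epsilon:=5\kappa_q^2\nu^r,\qquad\lambda:=\frac{4\epsilon^2}{5\kappa^2\nu}.$$

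The left side of (11) equals $(4/5+1/5)^{1/2}=1$. On the event of Lemma A.5, the Cauchy–Schwarz inequality gives

$$\langle\alpha,G_T\alpha\rangle\le\sum_j|a_j|\,\langle\psi(z_j),G_T\psi(z_j)\rangle\le2V_T\le2\epsilon^2.$$

By Lemma A.3 and (7), some $\beta\in\mathcal H_{\mathcal U}$ satisfies

$$\tfrac12\|\Lambda\alpha-\Lambda\beta\|_{L^2(\mu_0)}^2+\lambda\|\alpha-\beta\|^2\le2\epsilon^2.$$

Thus $\|\Lambda\alpha-\Lambda\beta\|_{L^2(\mu_0)}\le2\epsilon$ and $\|\alpha-\beta\|^2\le2\epsilon^2/\lambda=\frac52\kappa^2\nu$.

**Part (ii).** Choose

$$\mu:=\mu_0,\qquad\lambda:=0,\qquad\epsilon:=4\kappa_q^2\nu^r,\qquad\eta:=\frac\epsilon{2\sqrt\nu}.$$

The left side of (11) equals $1/2+1/2$. Here $0\preceq G_T\preceq A$, so on the event of Lemma A.5,

$$\|G_T\|_{\mathrm{op}}^2\le\operatorname{tr}(G_T^2)\le\operatorname{tr}(AG_T)\le\epsilon^2.$$

By Lemma A.3 and (7), for every $\alpha\in\mathcal H$ there is $\beta\in\mathcal H_{\mathcal U}$ with

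$$\|\Lambda\alpha-\Lambda\beta\|_{L^2(\mu_0)}^2+\eta|\alpha-\beta|_p^2\le\epsilon\|\alpha\|^2.$$

Both claims follow, since $\sqrt\epsilon=2\kappa_q\nu^{1-1/q}$ and $\epsilon/\eta=2\sqrt\nu$. $\square$

## A.4 Proof of Theorem 6.2

Put $E:=10\rho B_1\kappa_q^2\nu^{2-2/q}$ and $L:=\log(1/\delta)\ge\log2$.

**Feasibility.** We have

$$\tfrac52(3+\log2+L)\le1+4\sqrt{2L}+8L=\big(1+2\sqrt{2L}\big)^2.$$

Indeed, at $L=\log2$ the left side is below $11$ and the right side is above $11$, and the right side grows faster. Every $\alpha\in\mathcal A$ has $\|\alpha\|\le\theta B_1$. The function $\beta$ of Theorem 6.1(i) therefore satisfies

$$\|\beta\|\le\theta B_1+\kappa B_1\sqrt{5\nu/2}\le B',$$

and so $\mathcal L_{\mathcal S}(\Lambda\bar\alpha)\le\mathcal L_{\mathcal S}(\Lambda\beta)$. Below, Lemma A.1 is applied to $\{\Lambda\beta:\beta\in\mathcal H,\ \|\beta\|\le B'\}$ with $c=\theta$. This class does not depend on $\mathcal S$ or $\mathcal U$.

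**Proof of (5).** Condition on $\mathcal S$. Apply Theorem 6.1(i) to $\alpha_{\mathcal S}$, with $\mu_0$ the empirical distribution of the inputs. Since the loss is Lipschitz, with probability at least $1-\delta/2$,

$$\mathcal L_{\mathcal S}(\Lambda\bar\alpha)\le\mathcal L_{\mathcal S}(\Lambda\beta)\le\mathcal L_{\mathcal S}(\Lambda\alpha_{\mathcal S})+E.$$

The first inequality of Lemma A.1 and a union bound give (5).

**Proof of (6).** Fix $\alpha\in\mathcal A$ and let $\mu_0$ be the input marginal of $\mathcal D$. Theorem 6.1(i) and the second inequality of Lemma A.1 give, with probability at least $1-\delta$,

$$\mathcal L_{\mathcal D}(\Lambda\bar\alpha)\le\mathcal L_{\mathcal D}(\Lambda\beta)+2\rho\theta B'\Gamma\le\mathcal L_{\mathcal D}(\Lambda\alpha)+E+2\rho\theta B'\Gamma.$$

Take a sequence in $\mathcal A$ whose risks decrease to the infimum. The events on which the outer inequality holds form a decreasing sequence, so their intersection has probability at least $1-\delta$. $\square$

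## A.5 Proof of Theorem 6.3

Apply Theorem 6.1(ii) with $\mu_0$ the input marginal of $\mathcal D$. On its event, each $\alpha\in\mathcal H_B$ has a corresponding $\beta\in\mathcal H_{\mathcal U}$ with

$$|\beta|_p\le|\alpha|_p+|\alpha-\beta|_p\le B_2,\qquad\mathcal L_{\mathcal D}(\Lambda\beta)\le\mathcal L_{\mathcal D}(\Lambda\alpha)+2\rho B_{\mathcal H}\kappa_q\nu^{1-1/q}.$$

By (2), $\Lambda\beta(x)$ is the scalar product in $L^2(p)$ of $w\mapsto\langle\beta,k_w\rangle$ and $\varphi(\cdot,x)$. Lemma A.1 thus applies to $\{\Lambda\beta:\beta\in\mathcal H,\ |\beta|_p\le B_2\}$ with $R=B_2$ and $c=\kappa$. With probability at least $1-\delta/2$, it gives

$$\mathcal L_{\mathcal D}(\Lambda\hat\alpha)\le\mathcal L_{\mathcal D}(\Lambda\beta)+2\rho\kappa B_2\Gamma$$

for every $\beta$ feasible in (4). Intersect the two events and take the infimum over $\alpha$. $\square$

## A.6 Proofs of the lower bounds

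*Proof of Theorem 6.4.* Take a single input $x$, $\mathcal W=\{0,1\}$, $p(1)=b$ and $\mathcal K(u,w)=\mathbb 1[u=w]$. Let $\phi(0,x)=0$ and $\phi(1,x)=b^{-1/q}$. Then $\kappa_q=1$ and $\psi(x)=b^{1-1/q}\mathcal K(1,\cdot)$. The targets $\psi(x)\in\mathcal A$ and $\mathcal K(1,\cdot)\in\mathcal H_B$ give the labels $b^{2-2/q}$ and $b^{1-1/q}$.

Since $0<b\le1/2$, all the features equal $0$ with probability $(1-b)^T>e^{-2bT}=\delta$. In that case $\Lambda\mathcal H_{\mathcal U}=\{0\}$. $\square$

*Proof of Theorem 6.5.* In each construction $\mathcal X$ is a cube $\{\pm1\}^d$, and $\bar x$ is the mean of the coordinates of $x$. The input equals a specified point $z$ with probability $1/2$, and is otherwise uniform. For uniform $x$, Khinchin's inequality states that $\mathbb E|\langle e,x\rangle|\ge\|e\|_2/\sqrt2$ (Szarek, 1976). Hence

$$f(x)-\Lambda\alpha^*(x)=\langle e,x\rangle\ \text{ for all }x\quad\Longrightarrow\quad\mathcal L_{\mathcal D}(f)\ge\frac{\|e\|_2}{2\sqrt2}.\tag{12}$$

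**Part (i).** Let $d=4T$, let $p$ be uniform on $\mathcal W=\{1,\dots,d\}$, and take $\phi(w,x)=x_w$ and $\mathcal K(u,w)=\frac12(1+\mathbb 1[u=w])$. Then

$$\Lambda\mathcal K(u,\cdot)(x)=\frac{\bar x}2+\frac{x_u}{2d},\qquad\Lambda\psi(z)(x)=\frac{\bar z\,\bar x}2+\frac{\langle z,x\rangle}{2d^2}.$$

Take $\alpha^*=\psi(z)$, where $z$ has $2T$ entries of each sign. The coefficient of $x_w$ in $\Lambda\alpha^*$ is $z_w/(2d^2)$.

Any $f\in\Lambda\mathcal H_{\mathcal U}$ is linear in $x$, with a common coefficient $s$ on all coordinates outside $\mathcal U$. At least $T$ of these coordinates satisfy $sz_w\le0$. Hence $\|e\|_2\ge\sqrt T/(2d^2)=T^{-3/2}/32$, and (12) applies with $64\sqrt2<91$.

**Part (iii).** Keep the same instantiation and take $z=(1,\dots,1)$ and $\alpha^*=\psi(z)$. Every coefficient of $\Lambda\alpha^*$ exceeds $1/(2d)$, while $f$ omits at least $3T$ coordinates. So $\|e\|_2\ge\sqrt{3T}/(8T)$, and (12) applies with $16\sqrt{2/3}<14$.

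**Part (ii).** Let $d=2T$, $M=\lceil\sqrt T\rceil$ and $N=dM$, so that $2T^{3/2}\le N\le4T^{3/2}$. Let $p$ be uniform on $\mathcal W=\{1,\dots,d\}\times\{1,\dots,M\}$, and set

$$\phi((i,j),x):=x_i,\qquad\mathcal K((i,j),(i',j')):=\tfrac12\Big(\mathbb 1[i=i']-\tfrac1d\Big)+\tfrac12\,\mathbb 1[(i,j)=(i',j')].$$

Both summands are positive semidefinite kernels, and $\mathcal K(w,w)\le1$. We have

$$\Lambda\mathcal K((i,j),\cdot)(x)=\frac{x_i-\bar x}{2d}+\frac{x_i}{2N}.$$

Since $\sum_{u,w}\mathcal K(u,w)=N/2$, the target $\alpha^*:=\sqrt{2/N}\sum_w\mathcal K(w,\cdot)$ has norm one. It satisfies $\Lambda\alpha^*(x)=h\bar x$, with $h:=(2N)^{-1/2}$.

Take $z=(1,\dots,1)$. Let $f=\sum_tc_t\Lambda\mathcal K(w_t,\cdot)$ and $s:=\sum_tc_t$, so that $f(z)=s/(2N)$.

If $s\le Nh$, the error at $z$ is at least $h/2$. Then $\mathcal L_{\mathcal D}(f)\ge h/4\ge T^{-3/4}/12$.

If $s>Nh$, consider the indices $i$ that are not the first coordinate of any $w_t$. There are at least $T$ of them, and each satisfies

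$$|e_i|=\frac s{2d^2}+\frac hd\ge\frac{\sqrt{N/2}}{8T^2}\ge\frac{T^{-5/4}}8.$$

Hence $\|e\|_2\ge T^{-3/4}/8$, and (12) applies with $16\sqrt2<23$. $\square$

*Proof of Theorem 6.6.* Fix a unit vector $z$ and take $\alpha^*=\psi(z)$. The input equals $z$ with probability $1/2$, and is otherwise uniform on the sphere. By Lemma B.1, $\Lambda\alpha^*(x)=F(\langle z,x\rangle)$, where

$$F(t)=\frac2\pi\Big(1+\frac2n\Big)^{-n/2}\arcsin\frac t{n+1},\qquad F'(t)\ge c_n:=\frac2{e\pi(n+1)}.$$

Let $W\subset\mathbb R^n$ be the span of $w_1,\dots,w_T$. Let $Q$ be the orthogonal map equal to $I$ on $W$ and to $-I$ on $W^\perp$. The instantiation is orthogonally invariant and $Q$ fixes each $w_t$. So $f(Qx)=f(x)$ for every $f\in\Lambda\mathcal H_{\mathcal U}$. For uniform $x$, the triangle inequality then gives

$$\mathbb E\big|f(x)-F(\langle z,x\rangle)\big|\ge\tfrac12\,\mathbb E\big|F(\langle z,x\rangle)-F(\langle z,Qx\rangle)\big|\ge c_n\|P_{W^\perp}z\|_2\,\mathbb E|x_1|.$$

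For a standard Gaussian vector $g$, we have $\mathbb E|x_1|=\mathbb E|g_1|/\mathbb E\|g\|_2\ge\sqrt{2/(\pi n)}$.

Since $n=2T$, the subspaces $W$ and $W^\perp$ have the same law. Hence $\|P_{W^\perp}z\|_2^2\ge1/2$ with probability at least $1/2$. On this event,

$$\mathcal L_{\mathcal D}(f)\ge\frac1{e\pi(2T+1)\sqrt{2\pi T}}\ge\frac{T^{-3/2}}{65}.\qquad\square$$

# B Calculus

**Instantiations.** RWSign, RWRelu, RWExpSign and RWExpRelu use $\mathcal W=\mathbb R^n$ and $p=\mathcal N(0,\sigma^2I)$. The feature function is $\operatorname{sign}\langle w,x\rangle$ or $\max(0,\langle w,x\rangle)$, as the name indicates. The kernel is $\exp(-\|u-w\|_2^2/(2\gamma^2))$ for the first two and $\exp(\langle u,w\rangle/(2\gamma^2))$ for the other two. RWStumps uses decision stumps and a kernel with unit diagonal.

**Fourth moments.** For RWSign and RWStumps, $|\varphi|=1$ almost surely at every nonzero input. For $w\sim\mathcal N(0,s^2I)$, we have $\mathbb E\max(0,\langle w,x\rangle)^4=\frac32s^4\|x\|_2^4$, which settles RWRelu. For the exponential kernel, put $b:=1-2\sigma^2/\gamma^2>0$. The measure $\mathcal K(w,w)^2\,p(\mathrm dw)$ equals $b^{-n/2}\mathcal N(0,\sigma^2I/b)$. This gives the last two rows of Table 1.

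**The constraint in (4).** For $\beta=\sum_ta_t\mathcal K(w_t,\cdot)$, we have $|\beta|_p^2=\sum_{s,t}a_sa_tM_{st}$, where

$$M_{st}=\mathbb E_{w\sim p}\Big[\frac{\mathcal K(w_s,w)\mathcal K(w_t,w)}{\mathcal K(w,w)}\Big].$$

This is a Gaussian integral for all five instantiations. For RWSign and RWRelu, completing the square gives

$$M_{st}=\Big(1+\frac{2\sigma^2}{\gamma^2}\Big)^{-n/2}\exp\Big(-\frac{\|w_s-w_t\|_2^2}{4\gamma^2}-\frac{\|w_s+w_t\|_2^2}{4(\gamma^2+2\sigma^2)}\Big).$$

**Lemma B.1.** *For RWSign and unit vectors $z$ and $x$,*

$$\Lambda\psi(z)(x)=\frac2\pi\Big(1+\frac{2\sigma^2}{\gamma^2}\Big)^{-n/2}\arcsin\Big(\frac{\sigma^2}{\sigma^2+\gamma^2}\langle z,x\rangle\Big).$$

*Proof.* The left side is the integral of $\operatorname{sign}\langle u,z\rangle\operatorname{sign}\langle w,x\rangle$ against $\mathcal K(u,w)\,p(\mathrm du)\,p(\mathrm dw)$. This measure is $(1+2\sigma^2/\gamma^2)^{-n/2}$ times a centered Gaussian law. Under that law, the pairs $(u_i,w_i)$ are i.i.d., with a precision matrix whose diagonal entries are $\sigma^{-2}+\gamma^{-2}$ and whose off-diagonal entries are $-\gamma^{-2}$. Their correlation is therefore $c:=\sigma^2/(\sigma^2+\gamma^2)$, and that of $\langle u,z\rangle$ and $\langle w,x\rangle$ is $c\langle z,x\rangle$.

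The claim now follows from Sheppard's formula: a centered Gaussian pair $(X,Y)$ with correlation $t$ satisfies $\mathbb E[\operatorname{sign}X\operatorname{sign}Y]=\frac2\pi\arcsin t$. $\square$
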